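\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Universal limits on large random economies\\ with i.i.d.\ linear activities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the critical behavior of the random economy of De Martino,
Marsili and P\'erez Castillo can be improved by changing the distribution of
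technologies. We consider $C$ commodities with i.i.d.\ endowments of finite,
nonzero variance, and $N=nC$ technologies drawn independently, of each other
and of the endowments, from one arbitrary law. We prove that for $n<2$
consumption keeps a spread of order at least $2-n$ as $C\to\infty$. If the
second moments of the law are bounded by the Gaussian ones, then equalizing
consumption for $2<n\le3$ needs production scales of order at least
$(n-2)^{-1/2}$. Under the same moment bound, with inefficiency $\epsilon\le1$
and a smooth separable utility with $u''<0<u'$, the welfare loss is at least a
constant times $(2-n)_++\epsilon\,[(n-2)_++\epsilon^{2/3}]^{-1/2}$. This is
attained up to a constant wherever it is small, by Gaussian technologies if
$n\le3$. Within this class of ensembles the critical point $n=2$ and the
exponents of the welfare loss are therefore optimal.
\end{abstract}

\section{Introduction}

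A random model of a complex economy begins with the choice of an ensemble, and
the choice is usually made for tractability. When such a model predicts that an
economy performs poorly in some regime, one would like to know whether the
cause is randomness as such or the particular distribution. Real technologies
are sparse, skewed and organized in sectors. It is conceivable that a
distribution with some of these features does much better than a featureless
one.

De Martino, Marsili and P\'erez Castillo \cite{DMP} used the replica method to
solve an economy with $C$ commodities and $N=nC$ Gaussian linear technologies,
each with inefficiency $\epsilon$. For $\epsilon\to0$ they found a transition
at $n=2$. Below it the productive sector cannot remove the differences between
scarce and abundant goods, and the variance of consumption is proportional to
$2-n$. Above it consumption is equalized. On both sides the scales of
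production diverge as $|n-2|^{-1/2}$. The analysis was later extended to firms
with different variances \cite{DMP2} and to intermediate goods \cite{BLM}, and
a related transition occurs in models of resource competition \cite{LE}. These
calculations concern technologies whose components are essentially independent,
so they do not tell us what other ensembles can achieve.

The closest result for general ensembles comes from geometry. Wendel
\cite{Wendel} computed the probability that the convex hull of symmetrically
distributed random points contains the origin. It passes from $0$ to $1$ when
the number of points is twice the dimension. Wagner and Welzl \cite{WW} proved
that no absolutely continuous law gives a larger probability; see \cite{HLO}
for extensions and for bounds in the opposite direction. Hence for $n<2$ such
technologies are unlikely to generate \emph{every} transformation of goods.
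This alone has no macroscopic consequence, since an economy that misses one
direction out of $C$ may lose nothing per commodity. Combined with integral
geometry, the inequality of \cite{WW} does bound the mean square distance of a
\emph{Gaussian} vector from the production cone. But endowments are nonnegative
and may be bounded, and an increasing utility penalizes large surpluses only
linearly. Moreover the inequality does not involve the scales of production,
which decide the loss when $\epsilon>0$.

Here we prove bounds that hold for all i.i.d.\ ensembles, with no condition on
the dependence between the components of a technology. Under the assumptions on
endowments and utility given in the next section, we show that: i) no ensemble
reduces the spread of consumption below a constant times $2-n$; ii) if second
moments are at most those of \cite{DMP}, a small spread near $n=2$ forces the
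scales to diverge with exponent at least $1/2$; iii) under the same condition
the welfare loss obeys an explicit lower bound in $n$ and $\epsilon$, which is
sharp up to a constant factor wherever it is small. At $n=2$ the least possible
loss is of order $\epsilon^{2/3}$. To our knowledge these bounds are new.

The proofs do not use replicas. They rest on a reflection of prices which
exchanges profitable and unprofitable technologies. This develops the symmetry
between the two sides of a random facet that underlies \cite{WW}. We also use a
relation between the number of active constraints and the probability of
violating a new one, which is familiar from randomized optimization
\cite{GW,CG}.

Section \ref{model} defines the model and Section \ref{bounds} states the lower
bounds. Section \ref{cases} exhibits ensembles that attain them, and Section
\ref{discussion} examines what can still be improved. The proofs are in the
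appendices.

\section{The model}
\label{model}

There are $C\ge2$ commodities, $N=\lfloor nC\rfloor$ firms and one consumer.
The initial endowments $x_0^c$ are independent, with a common law $\rho$ on
$[0,\infty)$ of mean $\bar x$ and variance $v_0\in(0,\infty)$. The technologies
$q_1,\ldots,q_N\in\R^C$ are independent of each other and of $x_0$, and have a
common law $\mu$. We call $\mu$ the \emph{ensemble}. It may depend on $C$ and
on all the parameters of the model, including $\rho$ and the utility function.

A \emph{plan} is a vector of scales $s\in[0,\infty)^N$. It leads to the
consumption
\begin{equation}
x(s)=x_0+\sum_{i=1}^N s_iq_i ,
\end{equation}
and it is feasible if $x(s)\ge0$. Let $\one=(1,\ldots,1)$, let $\Pi$ be the
orthogonal projection onto $\one^\perp$, and write $r_i=\Pi q_i$ and
$\delta x=\Pi x(s)$. We describe a plan by its \emph{spread} and its
\emph{activity},
\begin{equation}
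D(s)=\frac1C\sum_{c=1}^C\varphi(\delta x^c),\qquad
S(s)=\frac1C\sum_{i=1}^Ns_i,\qquad \varphi(t)=\min(t^2,|t|).
\end{equation}
The activity is $N/C$ times the average scale. The spread is at most the
variance of consumption across commodities, so a lower bound on $D$ is also one
on the variance. The linear branch of $\varphi$ is what allows us to pass to
welfare.

Two conditions on the ensemble will be used where stated. The first fixes the
inefficiency, as in \cite{DMP}:
\begin{equation}\label{ineff}
\sum_{c=1}^Cq_i^c=-\epsilon\quad\text{almost surely},\qquad 0\le\epsilon\le1 .
\end{equation}
The second fixes the unit in which scales are measured:
\begin{equation}\label{moment}
\E\,(r_i\cdot v)^2\le |v|^2/C\qquad\text{for all }v\in\R^C .
\end{equation}
Some normalization is needed for statements about $S$, because doubling every
$r_i$ halves the scales required for a given spread. If commodities are treated
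alike, in the sense that $\mu$ is invariant under their permutations, then
\eqref{moment} just says that $\E|r_i|^2\le1-1/C$. The \emph{Gaussian ensemble}
is
\begin{equation}\label{gauss}
q_i=\frac{1}{\sqrt C}\,\Pi g_i-\frac{\epsilon}{C}\one ,
\end{equation}
with $g_i$ standard Gaussian vectors. This is the ensemble of \cite{DMP} with
their variance parameter $\Delta=1$, and it satisfies both conditions.

The utility is $U(x)=\sum_cu(x^c)$. We assume that $u$ is twice continuously
differentiable on $(0,\infty)$ with $u'>0$ and $u''<0$, and we set
$u(0)=u(0^+)$, which may be $-\infty$. A competitive equilibrium $s^*$
maximizes $U$ over feasible plans \cite{DMP}. Under \eqref{ineff} the utility
per commodity cannot exceed $u(\bar x)$ as $C\to\infty$, so we define the
\emph{welfare loss} as
\begin{equation}
L=u(\bar x)-\frac1C\sup_{s\ \rm feasible}U(x(s)).
\end{equation}
Both examples of \cite{DMP}, logarithmic utility with exponential or with
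two-valued endowments, are covered. Limits are taken as $C\to\infty$ with
$n,\epsilon,\rho,u$ fixed, and $o(1)$ denotes a quantity tending to zero in
probability.

\section{The bounds and their generic consequences}
\label{bounds}

The main result concerns all plans at once, so it does not depend on
preferences or on how the plan is chosen.

\begin{theorem}\label{tradeoff}
There are constants $\gamma,K>0$, depending only on $\rho$, with the following
property. For every $C$, $n$, $\mu$ and $0<\kappa\le1$, each of the following
holds, simultaneously for all plans $s$, with probability at least
$1-K/(\kappa^2C)$.
\begin{itemize}
\item[(a)] If $n\le2-\kappa$, then $D(s)\ge\gamma\kappa$.
\item[(b)] If $n\le2+\kappa$ and $\mu$ satisfies \eqref{moment}, then
\begin{equation}\label{frontier}
D(s)+\kappa^{3/2}S(s)\ge\gamma\kappa .
\end{equation}
\item[(c)] If $n\ge3$, $\kappa=1$ and $\mu$ satisfies \eqref{moment}, then
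$D(s)+\sqrt n\,S(s)\ge\gamma$.
\end{itemize}
\end{theorem}

Part (a) requires nothing of $\mu$. No ensemble makes the spread vanish before
$n=2$, and none makes it vanish faster than linearly at that point. Part (b)
gives the cost of a small spread. For $n\le2+\kappa$ it implies
\begin{equation}\label{diverge}
D(s)\le\frac{\gamma\kappa}{2}\quad\Longrightarrow\quad
S(s)\ge\frac{\gamma}{2\sqrt\kappa}.
\end{equation}
In particular, for $2<n\le3$ every plan that equalizes consumption has activity
of order at least $(n-2)^{-1/2}$. Just below $n=2$, every plan with spread of
the optimal order $2-n$ has activity of order at least $(2-n)^{-1/2}$. An
ensemble obeying \eqref{moment} can thus avoid the divergence found in
\cite{DMP} only by failing to equalize consumption at $n=2$. The theorem
remains informative down to $\kappa$ of order $C^{-1/2}$, which is the width of
Wendel's transition.

The exponent in \eqref{frontier} has a simple origin. To bound $D$ from below
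one looks for price fluctuations which are correlated with scarcity and from
which no firm can profit. If a random fraction of order $\kappa$ of the firms
is set aside, the others are subcritical by an amount $\kappa$, and they
tolerate fluctuations of size $\sqrt\kappa$. By \eqref{moment} the firms set
aside would earn unit profits of order $\sqrt\kappa$. Averaging the prices over
the choice of these firms leaves every firm with a unit profit of order at most
$\kappa\cdot\sqrt\kappa$. Appendices \ref{method}--\ref{prices} turn this into
a proof.

Welfare is lost both through unequal consumption and through the waste
$\epsilon S$. Balancing the two in \eqref{frontier} leads to the function
\begin{equation}\label{Lambda}
\Lambda(n,\epsilon)=(2-n)_++\frac{\epsilon}{\sqrt{(n-2)_++\epsilon^{2/3}}},
\end{equation}
where the second term is read as zero if $\epsilon=0$.

\begin{theorem}\label{welfare}
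There is $\gamma>0$, depending only on $\rho$ and $u$, such that for all $n>0$,
$0\le\epsilon\le1$ and every sequence of ensembles satisfying \eqref{ineff} and
\eqref{moment},
\[
L\ge\gamma\,\Lambda(n,\epsilon)-o(1).
\]
\end{theorem}

The proof is in Appendix \ref{appwelfare}. Up to numerical factors, $\Lambda$
has three regimes:
\begin{equation}
\Lambda\asymp
\begin{cases}
2-n& n\le2-\epsilon^{2/3},\\
\epsilon^{2/3}&|n-2|\le\epsilon^{2/3},\\
\epsilon/\sqrt{n-2}& n>2+\epsilon^{2/3}.
\end{cases}
\end{equation}

\section{The bounds: extremal cases}
\label{cases}

Near the critical point the Gaussian ensemble attains these bounds. For $n>3$
we use the \emph{diluted ensemble}, in which the first term of \eqref{gauss} is
multiplied by $\sqrt{n/3}$ with probability $3/n$ and by zero otherwise. It
also satisfies \eqref{ineff} and \eqref{moment}.

\begin{theorem}\label{attain}
There are $K,\Lambda_0>0$, depending only on $\rho$ and $u$, such that the
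following hold.
\begin{itemize}
\item[(a)] Fix $0<\kappa\le1/2$ and take the Gaussian ensemble. With
probability tending to one there is a plan with $S\le K/\sqrt\kappa$ which has
$D\le K\kappa$ if $n=2-\kappa$, and $D=0$ if $n=2+\kappa$.
\item[(b)] If $\Lambda(n,\epsilon)\le\Lambda_0$, then
$L\le K\Lambda(n,\epsilon)+o(1)$, in the Gaussian ensemble when $n\le3$ and in
the diluted ensemble when $n>3$.
\end{itemize}
\end{theorem}

This follows from a standard use of Gordon's comparison inequality
\cite{Gordon}; see Appendix \ref{appgauss}. Theorems \ref{welfare} and
\ref{attain} together determine the least loss over all ensembles obeying
\eqref{ineff} and \eqref{moment}, up to a constant factor, in the whole region
$\Lambda\le\Lambda_0$. They also give the order of the equilibrium scales in
the original model.

\begin{corollary}\label{peak}
Take the Gaussian ensemble with $n\ge2$ and $\epsilon>0$, and put
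$\theta=n-2+\epsilon^{2/3}$. There are $\gamma,K>0$, depending only on $\rho$
and $u$, such that if $\theta\le\gamma$ then, with probability tending to one,
every equilibrium satisfies
\[
\gamma\,\theta^{-1/2}\le S(s^*)\le K\theta^{-1/2}.
\]
\end{corollary}

This confirms the exponent predicted in \cite{DMP} for $n\to2^+$, and shows
that at $n=2$ the average scale is of order $\epsilon^{-1/3}$.

\section{Discussion}
\label{discussion}

The critical ratio can be lowered if technologies are coordinated. Take
$\epsilon=0$, draw Gaussian technologies, and divide the firms into groups of
$j+1$. Within each group subtract the group average and multiply by
$\sqrt{1+1/j}$. Each firm still has exactly the law \eqref{gauss}. The
technologies of a group now sum to zero, so the cone they generate is their
linear span, a uniformly random $j$-dimensional subspace of $\one^\perp$. For
$n>1+1/j$ and large $C$ these subspaces almost surely add up to $\one^\perp$,
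and consumption is equalized. So any ratio above $1$ can be made sufficient
without changing the statistics of a single firm. By Theorem \ref{tradeoff}, no
change in those statistics can replace such coordination.

The constant factor in the loss does depend on the ensemble. For $\epsilon=0$
and $n<2$, let all firms have Gaussian technologies on the same fraction
$\alpha<n/2$ of the commodities. By Appendix \ref{appgauss} these commodities
can be equalized, while the others stay untouched. Hence
\[
L\le(1-\alpha)\,[\,u(\bar x)-\E u(x_0^c)\,]+o(1).
\]
For $u(x)=\sqrt x$ and exponential endowments of mean one, the right-hand side
approaches $(1-\sqrt\pi/2)(1-n/2)\approx0.114\,(1-n/2)$ as $\alpha\to n/2$. The
replica solution of \cite{DMP} gives, near $n=2$, the value
$\frac12|u''(\bar x)|v_0(1-n/2)=0.125\,(1-n/2)$. If one accepts that value,
which we have not proved, specialization does strictly better than the Gaussian
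ensemble in this case.

\section{Conclusions}

The critical ratio $n=2$, the linear decay of the spread and the square-root
divergence of the scales were found in \cite{DMP} as properties of one
ensemble. We have shown that the first two cannot be improved by any i.i.d.\
ensemble independent of the endowments. The third, and the order of the welfare
loss near the critical point, cannot be improved by any such ensemble with the
normalization \eqref{moment}.

We have made no attempt to optimize the constants, and those given by the proof
of Theorem \ref{tradeoff} are very small. The best constants, and the ensembles
that attain them, remain to be found.

\appendix

\section*{Appendices}

In the appendices commodity indices are written as subscripts, and scalar
functions act on vectors componentwise. We put $b=x_0-\bar x\one$ and
$\hat b=C^{-1}\sum_cb_c$. The total mass of a measure $\nu$ is $|\nu|$.

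\section{The method}
\label{method}

For a closed convex set $\cP\subset\R^C$ containing the origin, define
\[
F(\cP,b)=\max_{p\in\cP,\ |p|_\infty\le1}\left(b\cdot p-|p|^2\right)\ge0,
\qquad \Gamma(\cP)=\E_bF(\cP,b).
\]
One can think of $-p$ as a fluctuation of prices. For $\beta\in[0,\infty)^N$
let $\cP(\beta)=\{p:-r_i\cdot p\le\beta_i\text{ for all }i\le N\}$. The
function $\beta\mapsto\Gamma(\cP(\beta))$ is nondecreasing and concave, because
the objective is concave and the constraints are jointly linear in
$(p,\beta)$.

We have $\delta x=b-\hat b\one+\sum_is_ir_i$, and $tp-p^2\le\varphi(t)$ for
real $t$ and $|p|\le1$. Hence for every plan and every number
$\bar\beta\ge0$,
\begin{equation}\label{duality}
\frac1CF(\cP(\bar\beta\one),b)\le D(s)+\bar\beta S(s)+|\hat b| .
\end{equation}
The function $F$ is $1$-Lipschitz in each $b_c$, so its variance over $b$ is at
most $Cv_0$ by the Efron--Stein inequality. Also $\E\hat b^2=v_0/C$. By
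Chebyshev's inequality, Theorem \ref{tradeoff} therefore follows from
\begin{equation}\label{goal}
\Prob\left\{\Gamma(\cP(\bar\beta\one))\ge\gamma'\kappa C\right\}
\ge1-\frac{K'}{\kappa^2C},
\end{equation}
with $\bar\beta=0$, $3\kappa^{3/2}$ and $2\sqrt n$ in cases (a), (b) and (c).
We deduce \eqref{goal} from the following statement, which is proved in
Appendix \ref{prices}.

\begin{proposition}\label{poisson}
There is $\gamma_0=\gamma_0(\rho)>0$ with the following property. Let
$\nu_0,\nu_1$ be finite absolutely continuous measures on $\R^C$ with
\begin{equation}\label{softmoment}
\int(a\cdot v)^2\,\nu_1(da)\le|v|^2\qquad\text{for all }v .
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(i)] $0<\kappa\le1$, $|\nu_0|\le(2-\kappa)C$ and $|\nu_1|\le3\kappa C$;
\item[(ii)] $\kappa=1$ and $\nu_0=0$.
\end{itemize}
Let $\cA$ be a Poisson process of intensity $\nu_0+\nu_1$, and let
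$\cA^\circ=\{p:a\cdot p\le1\text{ for all }a\in\cA\}$. Then
$\Gamma(\cA^\circ)\ge\gamma_0\kappa C$ with probability at least
$1-3e^{-\kappa^2C/256}$.
\end{proposition}

\begin{proof}[Proof of \eqref{goal}]
Extend the technologies to an infinite i.i.d.\ sequence, and let $N'$ be an
independent Poisson variable of mean $n'C$. Label each firm independently as
\emph{soft} with probability $\pi$ and as \emph{hard} otherwise. Put
$\beta_i^*=\alpha$ for soft firms and $\beta_i^*=0$ for hard ones. The
parameters are
\[
\begin{array}{c|ccc}
&n'&\pi&\alpha\\ \hline
\text{(a)}&2-\kappa/2&0&1\\
\text{(b)}&2+2\kappa&3\kappa/n'&2\sqrt\kappa\\
\text{(c)}&2n&1&2\sqrt n
\end{array}
\]
In each case $\pi\alpha\le\bar\beta$ and $\pi n'/\alpha^2\le3/4$, and
$\Prob\{N'<N\}\le8/(\kappa^2C)$ by Chebyshev's inequality.

Let $e_i$ be independent and uniform in the unit $\ell_1$ ball, and let
$\delta>0$. For $i\le N'$ set $a_i=(-r_i+\delta e_i)/\delta$ if $i$ is hard and
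$a_i=(-r_i+\delta e_i)/\alpha$ if $i$ is soft. The hard and soft points form
independent Poisson processes with absolutely continuous intensities $\nu_0$
and $\nu_1$. In case (a) $\nu_1=0$. In the other cases \eqref{moment} bounds
the integral in \eqref{softmoment} by $\frac34(1+\delta\sqrt C)^2|v|^2$, so
\eqref{softmoment} holds for small $\delta$. Thus Proposition \ref{poisson}
applies, with $\kappa/2$ in place of $\kappa$ in case (a).

If $N'\ge N$, every $p\in\cA^\circ$ with $|p|_\infty\le1$ lies in
$\cP(\beta^*+2\delta\one)$. Hence
$\Gamma(\cP(\beta^*+2\delta\one))\ge\gamma_0\kappa C/2$, except with
probability $K''/(\kappa^2C)$ for an absolute constant $K''$. As
$\delta\downarrow0$ the left-hand side decreases to $\Gamma(\cP(\beta^*))$, by
compactness and dominated convergence. So the same bound holds at $\delta=0$.

By Markov's inequality, outside a set of technologies of probability
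$2K''/(\kappa^2C)$, this bound holds with probability at least $1/2$ over the
labels. For such technologies, concavity and $\Gamma\ge0$ give
\[
\Gamma(\cP(\bar\beta\one))\ge\Gamma(\cP(\pi\alpha\one))
\ge\E_{\rm labels}\,\Gamma(\cP(\beta^*))\ge\gamma_0\kappa C/4 .\qedhere
\]
\end{proof}

\section{Counting the sets of active firms}
\label{counting}

We shall take $p$ to be the equilibrium of an auxiliary market. Let
$\zeta\in\R^C$ be independent of $\cA$, with density
\[
f(\zeta)=\prod_cf_1(\zeta_c),\qquad f_1(t)\propto e^{-\cosh t}.
\]
Let $\psi:I\to\R$ be one of the two increasing bijections
\[
\psi_0(p)=p\quad\text{on }I=\R,\qquad
\psi_1(p)=\log\frac{1+p}{1-p}\quad\text{on }I=(-1,1),
\]
and let $t\ne0$. The \emph{market} $(\psi,t)$ is the problem of maximizing the
strictly concave function
\[
\Phi_\zeta(p)=\sum_c\int_0^{p_c}\sinh(\zeta_c-\psi(w))\,dw
\]
over $p\in I^C$, subject to $a\cdot p\le t$ for all $a\in\cA$. A \emph{basis}
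is a linearly independent set of $k\ge0$ points of $\cA$, written as the
columns of a matrix $A$, for which there are $s\in(0,\infty)^k$ and $p\in I^C$
with
\begin{equation}\label{kkt}
\zeta=\arsinh(As)+\psi(p),\qquad A^Tp=t\one,\qquad
a\cdot p<t\ \text{ for the other }a\in\cA .
\end{equation}
These are sufficient first order conditions, so $p$ is then the unique
maximizer, and the basis is the set of constraints that are tight at $p$. It
follows that \emph{there is at most one basis}, and that it determines $s$ and
$p$.

Given $A$ and $s$, we use the notation
\begin{gather*}
y=As,\qquad\eta=\arsinh y,\qquad W=\diag(W_c),\qquad W_c=\cosh\eta_c,\\
m=C-k,\qquad \cH=W^{1/2}\ker A^T .
\end{gather*}
Let $B$ be a $C\times m$ matrix whose columns are an orthonormal basis of
$\cH$, and let $\ell_c=(BB^T)_{cc}$. Then $0\le\ell_c\le1$ and
$\sum_c\ell_c=m$. When $A^Tp=t\one$, the vector $v=W^{1/2}p$ runs over a
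translate of $\cH$. We write $dv$ for $m$-dimensional Lebesgue measure on this
translate. In dimension zero, integrals are evaluations and determinants equal
one.

For fixed $A$, the first equation of \eqref{kkt} defines a smooth map
$(s,p)\mapsto\zeta$ on $\{s>0,\ p\in I^C,\ A^Tp=t\one\}$. It is injective, by
uniqueness in the market whose only constraints are the columns of $A$. Write
$dp=W^{-1/2}B\,dh$ and $\psi'=\diag(\psi'(p_c))$. The differential is
\begin{equation}\label{differential}
W^{1/2}d\zeta=W^{-1/2}A\,ds+\psi'B\,dh .
\end{equation}
The columns of $W^{-1/2}A$ span $\cH^\perp$, so the right-hand side is block
triangular with respect to $\cH^\perp\oplus\cH$. The Jacobian is therefore
$J\det(B^T\psi'B)$, where
\[
J=J(A,s)=\left[\det(A^TW^{-1}A)/\det W\right]^{1/2}
\]
does not depend on $p$, $\psi$ or $t$.

Now let $\cA$ be Poisson with finite absolutely continuous intensity $\nu$. The
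multivariate Mecke formula \cite[Theorem 4.4]{LP} states that the expected sum
of a nonnegative function over the $k$-subsets of $\cA$ is obtained by
integrating the $k$ points against $\nu^k/k!$, with the remaining points
forming an independent copy of $\cA$. That copy satisfies the last condition of
\eqref{kkt} with probability $\exp(-\nu\{a:a\cdot p>t\})$, because
$\{a:a\cdot p=t\}$ is a null set. Hence for any nonnegative function $\Xi$ of a
basis and of its $s$ and $p$,
\begin{multline}\label{count}
\E\sum_{\rm bases}\Xi=\sum_{k=0}^C\frac1{k!}\int\nu^k(dA)\int_{s>0}J\,ds\\
\times\int_{p\in I^C,\ A^Tp=t\one}\det(B^T\psi'B)\,f(\eta+\psi(p))\,
e^{-\nu\{a\cdot p>t\}}\,\Xi\;dv .
\end{multline}
The same formula holds when the points carry labels. For $\Xi=1$ the left-hand
side is at most one. The factor $1/2$ in the next lemma is the source of the
critical ratio $2$.

\begin{lemma}[Reflection]\label{reflection}
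For every finite absolutely continuous $\nu$,
\[
Z(\nu):=\sum_{k=0}^C\frac1{k!}\int\nu^k(dA)\int_{s>0}J\,f(\eta)\,ds
\le e^{|\nu|/2}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{count} with $\Xi=1$ to the markets $(\psi_0,t)$ and
$(\psi_0,-t)$. In the second replace $p$ by $-p$. The two integrals now have
the same domain, and their inner integrands are
\[
f(\eta+p)\,e^{-\nu\{a\cdot p>t\}}\qquad\text{and}\qquad
f(\eta-p)\,e^{-\nu\{a\cdot p<t\}} .
\]
The arithmetic mean of these is at least their geometric mean, which is
\[
e^{-|\nu|/2}f(\eta)\,e^{-\sum_cW_c(\cosh p_c-1)}
\ge e^{-|\nu|/2}f(\eta)\,e^{-\sum_c(\cosh v_c-1)} .
\]
The last step follows from the power series of $\cosh$, since $W_c\ge1$. Let
$t\to0$. By Fatou's lemma it remains to check that
$\int_{\cH}\exp[-\sum_c(\cosh v_c-1)]\,dv\ge1$. Under the standard Gaussian law
on $\cH$, the mean of $\cosh v_c-1$ is
$e^{\ell_c/2}-1\le(\sqrt e-1)\ell_c$. Jensen's inequality for this law bounds
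the logarithm of the integral from below by
$m[\frac12\log(2\pi e)-(\sqrt e-1)]\ge0$.
\end{proof}

\section{The explicit construction of the prices}
\label{prices}

We prove Proposition \ref{poisson} using the market $(\psi_1,1)$. From now on
$\psi=\psi_1$, so that
\begin{equation}\label{psiprime}
\psi'(p)=\frac{2}{1-p^2}=1+\cosh\psi(p).
\end{equation}
Points of $\cA$ are labelled $0$ or $1$ according to whether they come from
$\nu_0$ or $\nu_1$. Brackets $\avg{\cdots}$ denote the average over $\zeta$ at
fixed $\cA$.

\subsection{Existence and regularity}

$\Phi_\zeta$ tends to $-\infty$ at the boundary of the cube, locally uniformly
in $\zeta$, and $p=0$ is feasible. So the maximizer $p=p(\zeta)$ exists, and it
stays in a compact subset of the open cube when $\zeta$ is bounded. Write
$H(\zeta,p)=\sinh(\zeta-\psi(p))$ for the gradient of $\Phi_\zeta$. Its
components decrease in $p_c$ at rate at least $2$. Together with the optimality
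of $p=p(\zeta)$ and $\tilde p=p(\tilde\zeta)$, this gives
\[
2|p-\tilde p|^2\le[H(\tilde\zeta,\tilde p)-H(\tilde\zeta,p)]\cdot(p-\tilde p)
\le[H(\zeta,p)-H(\tilde\zeta,p)]\cdot(p-\tilde p).
\]
Thus $p(\zeta)$ is locally Lipschitz.

Almost surely no $C+1$ points of $\cA$ lie on an affine hyperplane, and any $C$
or fewer are linearly independent. So the tight constraints are linearly
independent. They have nonnegative Lagrange multipliers $s$. The values of
$\zeta$ for which one of these multipliers vanishes lie in finitely many smooth
images of sets of dimension $C-1$. Hence almost surely there is exactly one
basis, and the quantities of Appendix \ref{counting} are well defined random
variables.

\subsection{Pointwise identities}

By \eqref{kkt}, $p_c=\tanh[(\zeta_c-\eta_c)/2]$. Put $z=\sinh\zeta$. The
sum-to-product formulas give
\[
z_c-y_c=p_c(\cosh\zeta_c+\cosh\eta_c),\qquad
\cosh\zeta_c-\cosh\eta_c=p_c(z_c+y_c).
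\]
These identities are the reason for our choice of $f$ and $\psi_1$. Define
$\cE_c=p_c^2(\cosh\zeta_c+\cosh\eta_c)$ and $\cE=\sum_c\cE_c$. Since
$y\cdot p=s\cdot A^Tp\ge0$, we obtain
\begin{equation}\label{energy}
z\cdot p\ge\cE\ge2|p|^2,\qquad f(\zeta)\le f(\eta)\,e^{-\cE}.
\end{equation}
Let $T_c=\cosh[(\zeta_c-\eta_c)/2]=(1-p_c^2)^{-1/2}$. Then
$\cosh\zeta_c+\cosh\eta_c\ge2T_c$, so
$\cE_c\ge2(T_c-1/T_c)\ge4\log T_c$. The matrix $\psi'/2=\diag(T_c^2)$ has all
eigenvalues at least one, so the determinant of its compression to $\cH$ is at
most $\prod_cT_c^2\le e^{\cE/2}$. With \eqref{energy} this yields
\begin{equation}\label{weight}
\det(B^T\psi'B)\,f(\zeta)\le2^mf(\eta)\,e^{-\cE/2}.
\end{equation}
This holds at every point of the domain of integration in \eqref{count}, with
$\zeta=\eta+\psi(p)$.

The basis is locally constant near almost every $\zeta$. Multiplying
\eqref{differential} by $B^T$ and solving for $dh$, we find
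\[
d_c:=\frac{\partial p_c}{\partial\zeta_c}
=\left[B(B^T\psi'B)^{-1}B^T\right]_{cc}.
\]
The numbers $\psi'(p_c)d_c$ are the diagonal entries of an orthogonal
projection of rank $m$, so they lie in $[0,1]$. Since $\psi'\ge2$ and
$\psi'(p_c)=2+p_c^2\psi'(p_c)$, it follows that
\begin{equation}\label{response}
0\le d_c\le\frac{\ell_c}{2},\qquad
m=\sum_c\psi'(p_c)d_c\le2\sum_cd_c+|p|^2 .
\end{equation}

\subsection{Averages over $\zeta$}

All the quantities we need are controlled by the total response
\[
M=\Big\langle\sum_cd_c\Big\rangle .
\]
As $f_1'=-f_1\sinh$, integration by parts gives $\avg{z\cdot p}=M$. This is
legitimate because $p_c$ is bounded and locally Lipschitz, and $d_c$ is
bounded. From \eqref{energy} and \eqref{response},
\begin{equation}\label{moments}
\avg{\cE}\le M,\qquad\avg{|p|^2}\le\tfrac12M,\qquad\avg{m}\le\tfrac52M .
\end{equation}
A second integration by parts gives
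\[
\avg{p_c^2z_c^2}=\avg{p_c^2\cosh\zeta_c+2p_cd_cz_c}
\le\avg{p_c^2\cosh\zeta_c}+\tfrac12\avg{p_c^2z_c^2}+2\avg{d_c^2}.
\]
Using $\cosh^2\zeta_c=1+z_c^2$ and $d_c\le1/2$, we get
$\avg{p_c^2\cosh^2\zeta_c}\le2\avg{\cE_c}+2\avg{d_c}$. Therefore
\begin{equation}\label{hardy}
\avg{Q}\le4M,\qquad\text{where }Q=\sum_cp_c^2\cosh^2\zeta_c .
\end{equation}

\subsection{Three exponential inequalities}

Let $k_j$ be the number of points of the basis with label $j$. Put
$V_j=\nu_j\{a:a\cdot p>1\}$, $V=V_0+V_1$, $\nu'=\nu_0+\nu_1/6$ and
$\xi=\kappa/16$. Define
\begin{align*}
Y_0&=V-\tfrac12|\nu'|-k_1\log6-m\log20-Q+\tfrac12\sum_c\ell_c\log W_c,\\
Y_1&=k\log(1+\xi)-\xi V,\\
Y_2&=k_1\log6-5V_1 .
\end{align*}

\begin{lemma}\label{exponential}
$\E\,e^{Y_j}\le1$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Write \eqref{count} with $\Xi=1$ for the intensity
$\lambda_0\nu_0+\lambda_1\nu_1$. The result coincides with \eqref{count} for
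the intensity $\nu_0+\nu_1$ and
$\Xi=\prod_{j=0,1}\lambda_j^{k_j}e^{-(\lambda_j-1)V_j}$. So this $\Xi$ has mean
at most one. The choices $(\lambda_0,\lambda_1)=(1+\xi,1+\xi)$ and $(1,6)$ give
the claim for $Y_1$ and $Y_2$.

For $Y_0$ we first show that, at fixed $A$ and $s$,
\begin{equation}\label{BL}
\int_{p\in I^C,\ A^Tp=\one}e^{-\cE/2-Q}\,dv\le10^m\prod_cW_c^{-\ell_c/2}.
\end{equation}
If $|p_c|\le1/2$, then $|\zeta_c-\eta_c|\le\log3$, so
$p_c^2\cosh^2\zeta_c\ge W_cv_c^2/9$. In all cases $\cE_c/2\ge v_c^2/2$. Hence
$\cE/2+Q\ge\sum_c\phi_c(v_c)$, where
\[
\phi_c(w)=\begin{cases}W_cw^2/9&|w|\le\sqrt{W_c}/2,\\
w^2/2&|w|>\sqrt{W_c}/2 .\end{cases}
\]
We use the Brascamp--Lieb inequality in Ball's form \cite{Ball}: if unit
vectors $e_c$ of a Euclidean space $\cH$ and numbers $\ell_c>0$ satisfy
$\sum_c\ell_ce_ce_c^T={\rm Id}_\cH$, then
\[
\int_\cH\prod_cg_c(e_c\cdot v)^{\ell_c}\,dv
\le\prod_c\Big(\int_\R g_c\Big)^{\ell_c}
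\]
for all nonnegative integrable $g_c$. Discard the factors with $\ell_c=0$,
which are at most one. For the others let $e_c$ be the normalized projection of
the $c$-th coordinate vector on $\cH$, so that $e_c\cdot v=v_c/\sqrt{\ell_c}$
on $\cH$. Take $g_c(w)=\exp[-\phi_c(\sqrt{\ell_c}\,w)/\ell_c]$. Integrating
over a translate of $\cH$ only translates the functions $g_c$. Since
$\ell_c\le1$,
\[
\int g_c\le\int e^{-W_cw^2/9}dw+\int_{|w|>\sqrt{W_c}/2}e^{-w^2/2}dw
\le\frac{3\sqrt\pi+4}{\sqrt{W_c}}\le\frac{10}{\sqrt{W_c}} .
\]
This proves \eqref{BL}.

Now put $\Xi=e^{Y_0}$ in \eqref{count}. The factor $e^V$ cancels
$e^{-\nu\{a\cdot p>1\}}$, and $6^{-k_1}$ turns $(\nu_0+\nu_1)^k$ into
$(\nu')^k$. By \eqref{weight} and \eqref{BL}, what is left of the inner
integral is at most $e^{-|\nu'|/2}f(\eta)$. Thus
$\E\,e^{Y_0}\le e^{-|\nu'|/2}Z(\nu')\le1$ by Lemma \ref{reflection}.
\end{proof}

Each $Y_j$ is bounded below by an integrable function of $\zeta$, so Jensen's
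inequality gives $\E\,e^{\avg{Y_j}}\le1$. With probability at least
$1-3e^{-\xi^2C}$, the process $\cA$ is therefore such that
\begin{equation}\label{good}
\avg{Y_j}\le\xi^2C,\qquad j=0,1,2 .
\end{equation}
We fix such an $\cA$ for the rest of the proof.

\subsection{The size and location of the response}

We claim that
\begin{equation}\label{claim}
M\ge\frac{\kappa C}{136},\qquad
\Big\langle\sum_cd_c|\zeta_c|\Big\rangle\le21M .
\end{equation}
By \eqref{softmoment}, $V_1\le|p|^2$. So the bound on $Y_2$ and
\eqref{moments} give
\begin{equation}\label{softcount}
\avg{k_1}\log6\le\tfrac52M+\xi^2C .
\end{equation}

Consider case (i). Since $\log(1+\xi)\ge\xi-\xi^2/2$ and $k=C-m\le C$, the
bound on $Y_1$ gives
\[
\avg V\ge C-\avg m-\tfrac32\xi C .
\]
Moreover $|\nu'|/2\le C-\kappa C/4$ and $\log20<3$. Insert these estimates,
\eqref{hardy} and \eqref{softcount} into the bound on $Y_0$:
\begin{align}
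\tfrac12\Big\langle\sum_c\ell_c\log W_c\Big\rangle
&\le4\avg m+\tfrac{13}2M-\tfrac14\kappa C+(2\xi^2+\tfrac32\xi)C\nonumber\\
&\le17M-\tfrac18\kappa C .\label{master}
\end{align}
The left-hand side is nonnegative, which proves the first part of
\eqref{claim}. Next, by \eqref{psiprime},
\[
|\zeta_c|\le|\eta_c|+|\psi(p_c)|\le\log2+\log W_c+\psi'(p_c).
\]
Multiply by $d_c$, sum and average. By \eqref{response}, \eqref{moments} and
\eqref{master} the result is at most $(\log2+17+\frac52)M\le21M$.

In case (ii) we have $k=k_1$ and $\xi=1/16$. Then \eqref{softcount} and
\eqref{moments} give $C=\avg k+\avg m\le3.9M+C/400$, so $M\ge C/4$. Also
$\avg{\zeta_c^2}\le\avg{\zeta_c\sinh\zeta_c}=1$ and $d_c\le1/2$. Hence
$\avg{\sum_cd_c|\zeta_c|}\le C/2\le2M$, and \eqref{claim} holds again.

\subsection{Return to the true endowments}

Choose a nondecreasing function $\varrho$ such that $b_c=\varrho(\zeta_c)$ has
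the law of $x_0^c-\bar x$. It has mean zero and is not almost everywhere
constant. Therefore
\[
\tau(t)=\frac1{f_1(t)}\int_t^\infty\varrho(w)f_1(w)\,dw
\]
is continuous and strictly positive. Let $\tau_*>0$ be its minimum on
$[-42,42]$, which depends only on $\rho$. By \eqref{claim}, the terms with
$|\zeta_c|\le42$ contribute at least half of $M$. Integration by parts gives
\[
\avg{b\cdot p}=\Big\langle\sum_c\tau(\zeta_c)d_c\Big\rangle\ge\tau_*M/2 .
\]
Put $\lambda=\min(1,\tau_*/2)$. For every $\zeta$, the vector $\lambda p$ lies
in $\cA^\circ$ and in the cube. Hence, by \eqref{moments} and \eqref{claim},
\[
\Gamma(\cA^\circ)\ge\lambda\avg{b\cdot p}-\lambda^2\avg{|p|^2}
\ge\frac{\lambda^2M}{2}\ge\frac{\lambda^2}{272}\,\kappa C .
\]
This proves Proposition \ref{poisson}, and with it Theorem \ref{tradeoff}.
\qed

\section{The lower bound on the welfare loss}
\label{appwelfare}

The function $u(\bar x)+u'(\bar x)(x-\bar x)-u(x)$ is convex and vanishes at
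$\bar x$. It is at least a positive multiple of $(x-\bar x)^2$ for
$|x-\bar x|\le\bar x/2$, so by convexity it grows at least linearly beyond.
Hence it is at least $\gamma_u\varphi(x-\bar x)$ for all $x\ge0$, for some
$0<\gamma_u\le u'(\bar x)/3$. By \eqref{ineff} the average consumption is
$\bar x+\hat b-\epsilon S$. As $\varphi$ is $2$-Lipschitz, every feasible plan
satisfies
\begin{align}
u(\bar x)-\frac1CU(x(s))
&\ge u'(\bar x)(\epsilon S-|\hat b|)+\gamma_u(D-2\epsilon S-2|\hat b|)
\nonumber\\
&\ge\gamma_u(D+\epsilon S)-2u'(\bar x)|\hat b| .\label{gap}
\end{align}
Here $\hat b=o(1)$. We bound $D+\epsilon S$ by Theorem \ref{tradeoff}. Each of
the following holds for all plans with probability tending to one.

If $n<2$, part (a) with $\kappa=(2-n)/2$ gives $D\ge\gamma(2-n)/2$.

If $n\le3$ and $\epsilon>0$, take $\kappa=\max(n-2,\epsilon^{2/3})\le1$ in part
(b). Since $\epsilon\le\kappa^{3/2}$,
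\[
D+\epsilon S\ge\frac{\epsilon}{\kappa^{3/2}}\,(D+\kappa^{3/2}S)
\ge\frac{\gamma\epsilon}{\sqrt\kappa}
\ge\frac{\gamma\epsilon}{\sqrt{(n-2)_++\epsilon^{2/3}}}.
\]

If $n>3$, part (c) gives
$D+\epsilon S\ge\gamma\epsilon/\sqrt n\ge\gamma\Lambda/\sqrt3$.

In all cases $D+\epsilon S\ge\gamma\Lambda/3$, and \eqref{gap} proves Theorem
\ref{welfare}. \qed

\section{Gaussian technologies}
\label{appgauss}

Let $G$ be the $C\times N$ matrix whose columns are the vectors $g_i$ of
\eqref{gauss}, and let $g_0$ be an independent standard Gaussian variable.

\begin{lemma}\label{gordon}
Fix $R>0$ and $w\ge0$ such that $\E(|Rg_0+b_1|-w)_+^2<nR^2/2$. With probability
tending to one there is $s\ge0$ with $|s|\le R\sqrt C$ and
$|b+Gs/\sqrt C|_\infty\le w$.
\end{lemma}

\begin{proof}
Put $\Psi(p)=(b\cdot p+w|p|_1)/R$. Below, $p$ runs over the unit vectors of
$\R^C$ and $\sigma$ over the nonnegative unit vectors of $\R^N$. If no such $s$
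exists, strict separation of two compact convex sets gives
$\min_p\max_\sigma[p^TG\sigma+\Psi(p)]<0$.

Gordon's inequality \cite[Lemma 3.1]{Gordon}, applied at fixed $b$, states that
for independent standard Gaussian vectors $g\in\R^C$, $h\in\R^N$ and every real
$t$,
\[
\Prob\Big\{\min_p\max_\sigma[p^TG\sigma+g_0+\Psi(p)]\ge t\Big\}\ge
\Prob\Big\{\min_p\max_\sigma[g\cdot p+h\cdot\sigma+\Psi(p)]\ge t\Big\}.
\]
When $h_+\ne0$, the min-max on the right is at least
\[
|h_+|-\frac1R\Big[\sum_c(|Rg_c+b_c|-w)_+^2\Big]^{1/2}.
\]
By the law of large numbers, for some $\delta>0$ this exceeds $2\delta\sqrt C$
with probability tending to one. Since $\Prob\{g_0>\delta\sqrt C\}\to0$, the
lemma follows.
\end{proof}

We use two choices of parameters.
\begin{itemize}
\item[(I)] If $n\ge2-2d$ with $0<d\le1/4$, take $R^2=3v_0/d$ and $w=dR$. By
Jensen's inequality $\E|Rg_0+b_1|\ge R\sqrt{2/\pi}$, so
\[
\E(|Rg_0+b_1|-w)^2\le R^2\left(1+\tfrac d3-2d\sqrt{2/\pi}+d^2\right)<R^2(1-d).
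\]
\item[(II)] If $n>2$, take $R^2=3v_0/(n-2)$ and $w=0$. Then
$R^2+v_0<nR^2/2$.
\end{itemize}
The plan given by the lemma has $S\le\sqrt n\,R$ and
\[
x(s)=(\bar x+\hat b-\epsilon S)\one+\Pi(b+Gs/\sqrt C).
\]
Thus $|\delta x|_\infty\le2w$ and $D\le4w^2$. Choice (I) with $d=\kappa/2$ and
choice (II) prove Theorem \ref{attain}(a).

Suppose that $2w+\epsilon S\le\bar x/3$. With probability tending to one all
consumptions then lie within $\bar x/2$ of $\bar x$. The plan is feasible, and
Taylor's formula gives
\begin{equation}\label{upper}
L\le K_u(w^2+\epsilon S)+o(1),
\end{equation}
with $K_u$ depending only on $u$ and $\bar x$. It remains to find a plan with
$w^2+\epsilon S$ at most a constant times $\Lambda$. For small $\Lambda_0$ this
also ensures $2w+\epsilon S\le\bar x/3$.

If $n\le2+\epsilon^{2/3}$, use (I) with
$d=\max((2-n)/2,\epsilon^{2/3})\le2\Lambda$. Then $w^2=3v_0d$ and
$\epsilon S\le3\sqrt{v_0}\,d$. At the single point $n=2$, $\epsilon=0$, where
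this $d$ vanishes, use arbitrarily small $d>0$.

If $2+\epsilon^{2/3}<n\le3$, use (II). Then $w=0$ and
$\epsilon S\le3\sqrt{v_0}\,\epsilon/\sqrt{n-2}\le3\sqrt{2v_0}\,\Lambda$.

If $n>3$, the diluted ensemble has, with probability tending to one, at least
$\lfloor5C/2\rfloor$ firms with nonzero Gaussian part. Apply (II) to that many
of them, with $5/2$ in place of $n$, and divide the scales by $\sqrt{n/3}$.
Then $w=0$ and $\epsilon S\le\sqrt{45v_0}\,\epsilon/\sqrt n\le
\sqrt{45v_0}\,\Lambda$. This proves Theorem \ref{attain}(b). \qed

\begin{proof}[Proof of Corollary \ref{peak}]
Here $0<\Lambda=\epsilon/\sqrt\theta\le\theta$. For small $\theta$, Theorem
\ref{attain}(b) and \eqref{gap} show that, with probability tending to one,
every equilibrium has $D+\epsilon S\le K_1\Lambda$, where $K_1$ depends only on
$\rho$ and $u$. Hence $S\le K_1/\sqrt\theta$ and $D\le K_1\theta$. With
$\gamma$ as in Theorem \ref{tradeoff}, put
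$\kappa=\max(1,2K_1/\gamma)\,\theta$, which is at most one for small $\theta$.
Then $n\le2+\kappa$ and $D\le\gamma\kappa/2$, so \eqref{diverge} gives the
lower bound.
\end{proof}

\end{document}
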